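# Mirror symmetry in the spectrum of random Lévy matrices: doublets at large energy for μ<1 and level-spacing accuracy for μ>1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an $N\times N$ Lévy matrix with symmetric $\mu$-stable entries and eigenvalues $E_1\le\dots\le E_N$. Localization in this model has been studied through the square $H^2$, which folds the negative half of the spectrum onto the positive half. We ask how well the two halves of a single sample fit together.

For $0<\mu<1$ and any $\nu<1/\mu$, we prove that in a bounded window above some energy $E_0(\mu,\nu)$, all but a vanishing fraction of the eigenvalues have a partner with $|E_k+E_l|\le N^{-\nu}$. The corresponding levels of $H^2$ thus form doublets much narrower than the level spacing.

For $1<\mu<2$, we prove that with overwhelming probability $|E_k+E_{N+1-k}|\le N^{-1+\varepsilon}$ for every eigenvalue in any bounded window, although linear statistics fluctuate on the scale $\sqrt N$. This follows from a rigidity estimate around the zeros of a matching polynomial. The same estimate shows that any prescribed change of the signs of the entries moves these eigenvalues by at most $N^{-1+\varepsilon}$.

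## I. Introduction

When the non-zero matrix elements of a Hamiltonian form a bipartite graph, $H$ is conjugate to $-H$, and the ordered eigenvalues satisfy
$$E_k+E_{N+1-k}=0. \tag{1}$$
A Wigner matrix has no such chiral symmetry. Its bulk eigenvalues still satisfy Eq. (1) up to $N^{-1+\varepsilon}$, because each of them is that close to a deterministic position [1].

Neither mechanism is available for Lévy matrices [2], whose entries have tails $P(H_{ij})\propto N^{-1}|H_{ij}|^{-1-\mu}$ with $0<\mu<2$. The graph is complete, and linear statistics fluctuate on the scale $\sqrt N$ [3], which corresponds to displacements of $\sqrt N$ level spacings. The large entries do form a locally tree-like graph, and the limiting density of states is even [4–6]. This gives no information at resolution $1/N$, where long cycles matter.

The issue arises in the strong disorder approach of Monthus [7]. That work expands the square
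$$\mathcal H=H^2$$
around its diagonal and tests the expansion against a level spacing of order $1/N$ at finite energy. Since the spectrum of $\mathcal H$ superposes the two halves of the spectrum of $H$, it is natural to ask: *how accurately does Eq. (1) hold in one sample?* We find that for $\mu<1$ and large energy, most levels are paired far below the level spacing. For $\mu>1$, Eq. (1) holds at all bounded energies to within $N^\varepsilon$ spacings.

To our knowledge this question has not been considered before. The works on localization, the mobility edge and local statistics [8–11] describe the spectrum near one energy, and do not compare $E$ with $-E$. The closest result is due to He [12], for sparse matrices with polynomially growing degree. There one random variable drives the leading fluctuation of the bulk eigenvalues, so that eigenvalues of opposite signs are anticorrelated, with an error bound polynomially larger than $1/N$.

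Several tools are borrowed from earlier work.

- For $\mu<1$ we use fractional moments [13], weighted as in [11], the Gaussian representation of stable rows used in [8], and spectral averaging [14].
- For $\mu>1$ we use the fact that averaging a characteristic polynomial over signs gives the matching polynomial [15,16], and that partial averages have real zeros [17]. A related matrix-valued spectral measure appears in [18].
- We also use the method of characteristics [19], and the idea from [10] that the small entries act as a Gaussian component.

The main new step for $\mu>1$ is to reveal the signs from the largest entry to the smallest. The signs not yet revealed then broaden the levels, and the resulting martingale has only polylogarithmic quadratic variation.

Section II states the results, and Section III treats $0<\mu<1$. The case $1<\mu<2$ occupies Sections IV to VII: we introduce the averaged polynomials, derive a criterion for rigidity, analyse a flow, and use it to verify the criterion. Section VIII concludes.

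## II. Model and results

### A. Model and notations

The entries $H_{ij}=H_{ji}$, $i\le j$, are independent symmetric $\mu$-stable variables with Lévy measure $\frac{\mu}{2N}|h|^{-1-\mu}dh$. Thus $\mathbb P(|H_{ij}|>x)\sim x^{-\mu}/N$, which is the normalization of [7].

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$.

### B. Statement of the results

**Theorem 1.** *Let $0<\mu<1$ and $1<\nu<1/\mu$. There are $E_0,c>0$ such that, for every fixed $R>E_0$,*
$$\mathbb E\,\#\Big\{k:\ E_k\in[E_0,R],\ \min_l|E_k+E_l|>N^{-\nu}\Big\}\lesssim N^{1-c}.$$

The window contains of order $N$ eigenvalues, since the limiting density does not vanish on any interval [5]. Almost all the corresponding levels of $\mathcal H$ therefore have a neighbour within $O(N^{-\nu})$.

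**Theorem 2.** *Let $1<\mu<2$ and fix $R,\varepsilon>0$. With overwhelming probability,*
$$|E_k+E_{N+1-k}|\le N^{-1+\varepsilon}\quad\text{for all $k$ with }|E_k|\le R.$$
*More generally, let $s_{ij}=s_{ji}=\pm1$ be deterministic signs, and let $E_k^s$ be the ordered eigenvalues of $(s_{ij}H_{ij})$. With overwhelming probability, $|E_k-E_k^s|\le N^{-1+\varepsilon}$ for all $k$ with $|E_k|\le R$.*

The first statement is the case $s_{ij}\equiv-1$.

## III. Case $0<\mu<1$: doublets of the square of the Lévy matrix

Fix exponents $q<\mu<s<1$ with $s<2q$, and set
$$\theta=\frac{s-\mu}2,\qquad \chi=\mu+\theta=s-\theta,\qquad \nu_r=\frac1s-2r\Big(\frac1q-\frac1\mu\Big)\quad(r=1,2).$$
We take $q$ and $s$ so close to $\mu$ that $\nu_2>\nu$.

### A. Quadratic forms of a stable vector

Let $h$ be a vector of independent copies of $H_{11}$. Let $W$ be a deterministic real symmetric matrix and put $Q=h^TWh$.

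**Lemma 1.** *For real $x\ne0$, for $0<p<1$, and for any set $J$ of at most two indices,*
$$\mathbb E\Big[|x+Q|^{-p}\prod_{j\in J}|h_j|^q\Big]\lesssim N^{-|J|q/\mu}|x|^{-p}, \tag{2}$$
$$\mathbb E\big[|x+Q|^{-\chi}|h_j|^s\big]\lesssim N^{-1}|x|^{-\mu}|W_{jj}|^{-\theta}. \tag{3}$$
*The constants depend only on the exponents.*

*Proof.* Write $h_j=\sqrt{V_j}\,\zeta_j$, with $\zeta_j$ standard Gaussian and $V_j$ positive $\mu/2$-stable, all independent. Then $\mathbb P(V_j>v)\lesssim v^{-\mu/2}/N$ and $\mathbb EV_j^{q/2}\lesssim N^{-q/\mu}$.

Put $A=V^{1/2}WV^{1/2}$. Given $V$, the characteristic function of $Q$ is $\varphi(t)=\det(1-2itA)^{-1/2}$. With $L=A(1-2itA)^{-1}$, we have
$$\varphi'=i\varphi\operatorname{tr}L,\qquad |\varphi|'=-|\varphi|\operatorname{Im}\operatorname{tr}L.$$
Let $\rho=1+\int_0^\infty|\varphi'|\,dt$. We first show that
$$\mathbb E\big[\rho\mid V_j,\ j\in J\big]\lesssim1. \tag{4}$$

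Fix $t>0$ and an index $j$. By the Schur complement formula, there is a number $w$ with $\operatorname{Re}w\ge0$, independent of $V_j$, such that
$$2tL_{jj}=\frac{iV_jw}{1+V_jw},$$
and $|\varphi|$ depends on $V_j$ only through the factor $|1+V_jw|^{-1/2}$. In particular $\operatorname{Im}(2tL_{jj})\ge|2tL_{jj}|^2$.

For a positive $\mu/2$-stable variable $Y$ of any scale $\lambda$,
$$\mathbb E\,Y(1+Y)^{-3/2}\lesssim\mathbb E\,Y^2(1+Y)^{-5/2}.$$
Indeed, both sides are positive and continuous in $\lambda$, of order $\lambda^{\mu/2}$ as $\lambda\to0$, and of order $\lambda^{-1/2}$ as $\lambda\to\infty$. For $j\notin J$ we take $Y=V_j|w|$ and obtain
$$\mathbb E_{V_j}|\varphi||L_{jj}|\lesssim\mathbb E_{V_j}|\varphi|\operatorname{Im}L_{jj}.$$
These indices contribute $O(1)$ to Eq. (4), because $\int_0^\infty|\varphi|\operatorname{Im}\operatorname{tr}L\,dt\le1$. An index in $J$ contributes at most $\int_0^\infty\|A\|(1+4t^2\|A\|^2)^{-3/4}dt\lesssim1$. This proves Eq. (4).

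By Fourier inversion, given $V$, the density of $Q$ at $y\neq0$ is at most $\rho/|y|$. Hence $\mathbb P_\zeta(|x+Q|\le\epsilon|x|)\lesssim\rho\epsilon$, and $\mathbb E_\zeta|x+Q|^{-p}\lesssim(\rho/|x|)^p$ for every $p<1$. By Hölder's inequality, this bound survives the insertion of fixed powers of $|\zeta_j|$, $j\in J$. Together with Eq. (4), this gives Eq. (2), and also
$$\mathbb E\big[|x+Q|^{-\chi}|\zeta_j|^s\mid V_j\big]\lesssim|x|^{-\chi}. \tag{5}$$

For large $V_j$ we complete the square:
$$x+Q=y+\lambda(\zeta_j+\ell)^2,\qquad \lambda=V_jW_{jj}.$$
Here $\ell$ does not depend on $\zeta_j$, and $y-x$ is a quadratic form in the other coordinates of $h$. We have
$$|y+\lambda u^2|\ge|y\lambda|^{1/2}\,\big||u|-|y/\lambda|^{1/2}\big|.$$
Integrating over $\zeta_j$ and applying Eq. (2) to $y$ bounds the left side of Eq. (5) by $C|x\lambda|^{-\chi/2}$ as well.

With $v_0=|x/W_{jj}|$, the left side of Eq. (3) is therefore at most
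$$C|x|^{-\chi}\,\mathbb E\,V_j^{s/2}\min(1,v_0/V_j)^{\chi/2}\lesssim|x|^{-\chi}v_0^{\theta}/N.$$
The last step uses the tail of $V_j$ and $0<2\theta<\chi$. ∎

### B. Comparison of the Green functions at $E$ and $-E$

Fix a real $E\ge1$. For a principal submatrix of size $n\le N$, still denoted $H$, set
$$G=(H-E)^{-1},\qquad\tilde G=(-H-E)^{-1},\qquad d_j=G_{jj}-\tilde G_{jj}.$$
Almost surely these inverses exist and have non-zero diagonal entries. They have the same law.

Let $h$ be the first row without $H_{11}$, and let primes refer to the submatrix without site $1$. Then $G_{11}=-1/f$ and $\tilde G_{11}=-1/\tilde f$, where
$$f=E-H_{11}+h^TG'h,\qquad\tilde f=E+H_{11}+h^T\tilde G'h.$$
We apply Lemma 1 with $x=E\mp H_{11}$. The density of $H_{11}$ at $y$ is $O(N^{-1}|y|^{-1-\mu})$, so $\mathbb E|x|^{-p}\lesssim E^{-p}$ and $\mathbb E|H_{11}|^q|x|^{-p}\lesssim N^{-q/\mu}$.

*Off-diagonal elements.* Let $\Phi_n=\mathbb E\sum_l|G_{1l}|^s|G_{11}|^{-\theta}$, with $\Phi_0=0$. For $l\ne1$ we have $G_{1l}=f^{-1}\sum_jh_jG'_{jl}$. Since $s<1$, Lemma 1 gives
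$$\Phi_n\le C+CE^{-\mu}\Phi_{n-1}.$$
Choose $E_0\ge2$ so that $CE^{-\mu}\le1/2$, here and in Eq. (7) below, for all $E\ge E_0-1$. For such $E$ we have $\Phi_n\lesssim1$.

Now write
$$|G_{jl}|^\mu=\big(|G_{jl}|^s|G_{jj}|^{-\theta}\big)^{\mu/s}\big(|G_{jj}|^{\mu/2}\big)^{1-\mu/s}.$$
Hölder's inequality and $\mathbb E|G_{jj}|^{\mu/2}\lesssim1$ give $\sum_{j,l}\mathbb E|G_{jl}|^\mu\lesssim N^{2-\mu/s}$. Hence $\sum_{j,l}\mathbb E|G_{jl}|^q\lesssim N^{2-q/s}$.

*The symmetry-breaking term.* We decompose
$$f-\tilde f=\sum_jh_j^2d_j'+\Omega,\qquad\Omega=\sum_{j\ne l}h_jh_l(G'-\tilde G')_{jl}-2H_{11}.$$
The term $\Omega$ would vanish on a tree. By Eq. (2) and the previous estimate, for every $p<1$,
$$\mathbb E\,|\Omega|^q\big(|f|^{-p}+|\tilde f|^{-p}\big)\lesssim N^{2-q/s-2q/\mu}+N^{-q/\mu}\lesssim N^{-q\nu_1}. \tag{6}$$
By Hölder's inequality, the same quantity with $|\Omega|^r$, $0<r\le q$, is $O(N^{-r\nu_1})$.

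*Diagonal elements.* Let
$$\Psi_n=\mathbb E\,|d_1|^{s/2}|G_{11}\tilde G_{11}|^{-\theta/2}=\mathbb E\,|f-\tilde f|^{s/2}|f\tilde f|^{-\chi/2},\qquad\Psi_0=0.$$
By Cauchy–Schwarz and Eq. (3), the average of $|h_j|^s|f\tilde f|^{-\chi/2}$ over the first row is at most $CN^{-1}E^{-\mu}|G'_{jj}\tilde G'_{jj}|^{-\theta/2}$. With Eq. (6), this gives
$$\Psi_n\le CE^{-\mu}\Psi_{n-1}+CN^{-s\nu_1/2}. \tag{7}$$
So $\Psi_n\lesssim N^{-s\nu_1/2}$. Removing the weight by Hölder's inequality, as above, we get $\mathbb E|d_j|^{q/2}\lesssim N^{-q\nu_1/2}$.

We apply Eqs. (2) and (6) once more, now to the full matrix. For every $p<1$, uniformly in $E\ge E_0-1$,
$$\mathbb E\,|f-\tilde f|^{q/2}|f|^{-p}\lesssim N^{1-q/\mu}N^{-q\nu_1/2}=N^{-q\nu_2/2}. \tag{8}$$

### C. Proof of Theorem 1

Let $\mathcal U$ be the set of eigenvalues counted in the theorem. Put
$$\delta=\tfrac12N^{-\nu},\qquad\epsilon=\delta/N,\qquad\phi(x)=\big(1-\operatorname{dist}(x,\mathcal U)/\delta\big)_+ .$$
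If $\phi(E)>0$, then $E$ is farther than $\delta$ from the spectrum of $-H$. This forces $|\tilde f(E)|>\delta$.

The spectral measure of $H+ve_1e_1^T$ at site $1$ has weight $1/f'(E)$ at each solution of $f(E)=v$. A change of variables gives
$$\int_{-\epsilon}^{\epsilon}\phi(H+ve_1e_1^T)_{11}\,dv=\int\phi(E)\,\mathbf 1\{|f(E)|\le\epsilon\}\,dE.$$
Since $\phi$ is $1/\delta$-Lipschitz, $\|\phi(H+ve_1e_1^T)-\phi(H)\|_{HS}\le|v|/\delta$. Therefore
$$\phi(H)_{11}\le\frac1N+\frac1{2\epsilon}\int_{E_0-1}^{R+1}\mathbf 1\big\{|f|\le\epsilon,\ |f-\tilde f|\ge\delta/2\big\}\,dE.$$
By exchangeability of the sites, Markov's inequality and Eq. (8),
$$\mathbb E\,\#\mathcal U\le N\,\mathbb E\,\phi(H)_{11}\lesssim1+N\,\epsilon^{p-1}N^{-q(\nu_2-\nu)/2}.$$
Taking $p$ close enough to $1$ finishes the proof. ∎

## IV. Characteristic polynomials averaged over the signs

From now on $1<\mu<2$.

### A. Decomposition of the matrix elements into edges

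Consider a Poisson process of *edges* $e=(i,j,h,\sigma)$. For each ordered pair $(i,j)$, the sizes $h>0$ have intensity $\frac\mu{2N}h^{-1-\mu}dh$. The signs $\sigma$ are independent and fair. By the Lévy–Itô decomposition we may take
$$H=\sum_e\sigma_eh_eB_e,\qquad B_{ij}=e_ie_j^T+e_je_i^T\ \ (i\ne j),\qquad B_{ii}=2^{1/\mu}e_ie_i^T.$$

We discard the edges smaller than $h_{\min}=N^{-8/(2-\mu)}$. By Bernstein's inequality, w.o.p. this changes each entry by at most $N^{-3}$, and so each eigenvalue by at most $N^{-2}$. The remaining configuration $\omega$ has a Poisson number $n_*$ of edges, with polynomially bounded mean. We label them by decreasing size, $h_1>h_2>\cdots$.

If $\lambda$ denotes the intensity of $\omega$, the Mecke formula [20] states that, for $F\ge0$,
$$\mathbb E\sum_{e\in\omega}F(e,\omega\setminus e)=\mathbb E\int F(e,\omega)\,\lambda(de). \tag{9}$$
In particular, a property that holds w.o.p. for $\omega$ holds w.o.p. for all the configurations $\omega\setminus e$ at once.

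For a complex symmetric matrix $X$, define
$$P_n(X)=\mathbb E_{\sigma_{n+1},\sigma_{n+2},\dots}\det(X-H).$$
We call the first $n$ edges *signed* and the others *averaged*. We write $P_n(z)$ when $X=z\mathbb 1$, and $\partial_i=\partial/\partial X_{ii}$.

Let $p(X)=\det(X-A)$, or any average of such determinants. Writing $\partial_B$ for the derivative in the direction $B$, we have
$$p(X-\sigma hB_{ij})=p-\sigma h\,\partial_{B_{ij}}p-h^2\partial_i\partial_jp. \tag{10}$$
An averaged edge therefore acts as the operator $1-h^2\partial_i\partial_j$. In particular
$$P_0(z)=\sum_{\text{matchings }M\subset\omega}(-1)^{|M|}z^{N-2|M|}\prod_{e\in M}h_e^2$$
is the matching polynomial, in which loops play no role. It does not depend on any sign. By Lemma 2 below its zeros are real, and we denote them by $\xi_1\le\dots\le\xi_N$.

**Theorem 3.** *Let $1<\mu<2$ and fix $R,\varepsilon>0$. With overwhelming probability, $|E_k-\xi_k|\le N^{-1+\varepsilon}$ whenever $|E_k|\le R$ or $|\xi_k|\le R$.*

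This implies Theorem 2. Indeed, multiplying each $\sigma_e$ by $s_{ij}$ preserves both the law of the edges and the zeros $\xi_k$.

### B. Green function of an averaged polynomial

Let $p$ be the polynomial of any finite family of signed and averaged edges. Define a symmetric matrix $G(X)$ by $\partial_Bp=-p\operatorname{tr}(GB)$, and put
$$g_i=G_{ii},\qquad m=\frac1N\operatorname{tr}G,\qquad\kappa_{ij}=\frac{\partial_i\partial_jp}{p}.$$
When $p=\det(X-A)$, the matrix $G=(A-X)^{-1}$ is the usual resolvent.

**Lemma 2.** *If $\operatorname{Im}X\succeq\eta>0$, then $p(X)\ne0$. For every real unit vector $v$, the number $u=v^TGv$ satisfies*
$$0<\eta|u|^2\le\operatorname{Im}u.$$
*Moreover $|\kappa_{ij}|\le|g_j|/\eta$.*

*Proof.* Suppose that $p$ has no zero with $\operatorname{Im}X\succ0$, as is the case for a determinant. Since $p$ is an average of determinants, $p(X+\alpha vv^T)=p(X)(1-\alpha u)$. This is non-zero for $\operatorname{Im}\alpha>-\eta$, so $\eta|u|^2\le\operatorname{Im}u$. The function $u$ is not constant, so the open mapping theorem gives $\operatorname{Im}u>0$.

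It follows that $\partial_jp=-g_jp$ has no zero either. The same argument then shows that $g'=-\partial_i\partial_jp/\partial_jp$ satisfies $\eta|g'|^2\le\operatorname{Im}g'$. Hence $\kappa_{ij}=g_jg'$ obeys the stated bound and is never a positive real number. Thus $(1-h^2\partial_i\partial_j)p$ has no zero, and we conclude by induction on the averaged edges. ∎

By polarization, $|G_{ij}|\le1/\eta$ and $\|G\|\le2/\eta$.

Put $\beta_{ij}=\operatorname{tr}(GB_{ij})$, so that $|\beta_{ij}|\le2|G_{ij}|$. By Eq. (10), adding an edge multiplies $p$ by
$$r=1-h^2\kappa_{ij}\ \ \text{(averaged)},\qquad r=1-h^2\kappa_{ij}+\sigma h\beta_{ij}\ \ \text{(signed)}.$$
The operation leaves $\partial_ip$ unchanged. It is undone by $1+h^2\partial_i\partial_j$ in the first case, and by the opposite signed edge in the second. Therefore
$$r=g_i^{\rm old}/g_i^{\rm new},\qquad|r|^{\pm1}\le(1+h/\eta)^2. \tag{11}$$

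We also need derivative bounds at $X=z\mathbb 1$, with $\eta=\operatorname{Im}z$. For a complex diagonal matrix $\Xi$ with $\|\Xi\|\le\eta/2$, the Schwarz lemma applied to $\alpha\mapsto u(z+\alpha\Xi)$ gives
$$|u(z+\Xi)-u(z)|\le4\|\Xi\|\operatorname{Im}u(z)/\eta. \tag{12}$$
Write $u_i=\partial_iu$ and $u_{ij}=\partial_i\partial_ju$. Cauchy's estimates on this polydisc yield
$$\sum_i|u_i|\lesssim\frac{\operatorname{Im}u}\eta,\qquad\Big|\sum_{i,j}u_{ij}\Big|+\sum_i\Big(\sum_j|u_{ij}|^2\Big)^{1/2}\lesssim\frac{\operatorname{Im}u}{\eta^2}. \tag{13}$$
For the last sum we used polarization and Littlewood's inequality [21]. It bounds that sum by a constant times the supremum of $|\sum u_{ij}a_ib_j|$ over $|a_i|,|b_j|\le1$.

## V. Revealing the signs one at a time

### A. A criterion for rigidity

Let $G^n$ and $m^n$ be the quantities attached to $P_n$, and let $n(h)$ be the number of edges larger than $h$. The logarithm of $P_n/P_0$ is normalized to vanish at $z=i\infty$.

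**Proposition 3.** *Let $z$ be a deterministic point of the upper half-plane, possibly depending on $N$, and let $K=(\log N)^C$. Suppose that w.o.p.:*

*(A) $\displaystyle\int_{h_{\min}}^2\frac1N\|G^{n(h)}(z)\|_{HS}^2\,h^{1-\mu}dh\le K$;*

*(B) for every $n$, deleting any one edge of size at most $2$ from $P_n$ multiplies $|P_n(z)|$ by a factor in $[1/K,K]$.*

*Then, for every $\varepsilon>0$, w.o.p. $\max_n|\operatorname{Im}\log(P_n(z)/P_0(z))|\le N^\varepsilon$.*

*Proof.* Given the unsigned edges, $P_n(z)$ is a martingale. Hence
$$P_n(z)=P_{n-1}(z)(1+\sigma_nx_n),$$
where $x_n$ is predictable. Set $\Lambda(\omega)=\sum_n\min(|x_n|^2,1)$.

We use one standard martingale estimate. For real predictable $c_n$, outside an event of probability $e^{-c\log^2N}$, the bound $\sum c_n^2\le N^C$ implies
$$\max_k\Big|\sum_{n\le k}\sigma_nc_n\Big|\le\log N\,\Big(1+\sum_nc_n^2\Big)^{1/2}. \tag{14}$$
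This follows from Azuma's inequality and a union bound over dyadic values of $\sum c_n^2$.

The number $1+\sigma_nx_n=g_i^{n-1}/g_i^n$ is a ratio of two points of the upper half-plane, so its argument lies in $(-\pi,\pi)$. Consequently
$$\operatorname{Im}\log(1+\sigma_nx_n)=\sigma_n\operatorname{Im}x_n\,\mathbf 1\{|x_n|\le\tfrac12\}+O\big(\min(|x_n|^2,1)\big).$$
By Eq. (14) and Markov's inequality, it suffices to prove $\mathbb E\Lambda^k\le(\log N)^{C_k}$ for each $k$.

*Step 1: edges larger than $2$.* If the $n$-th edge joins two different components of the graph of earlier edges, then $x_n=0$. To see this, conjugate $H$ by the diagonal matrix equal to $-1$ on one of these components and $+1$ elsewhere. This reverses $\sigma_n$, fixes the earlier signs, and preserves the law of the later ones.

The edges larger than $2$ form a random graph of mean degree $2^{-\mu}<1$. Its components have size at most $\log^2N$ w.o.p. While this holds, the edges that close a cycle, including loops, arrive with total intensity at most $\log^2N$. So w.o.p. the edges larger than $2$ contribute at most $\log^3N$ to $\Lambda$.

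*Step 2: deleting one edge.* We claim that w.o.p., for every edge $e$ of size at most $2$,
$$\Lambda(\omega)\le K'\big(1+\Lambda(\omega\setminus e)\big),\qquad K'=CK^4\log^2N. \tag{15}$$

Condition on the unsigned edges and fix $e$. Write $\Lambda'=\Lambda(\omega\setminus e)$, and let $y_n$ be the analogue of $x_n$ in $\omega\setminus e$, keeping the labels of $\omega$. Let $r_n$ be the ratio of $P_n(z)$ to the same polynomial without $e$.

Call a step *small* if it does not reveal $e$ and $|y_n|\le1/2$. At most $1+4\Lambda'$ steps are not small. At a small step, the increment $\delta_n=r_n-r_{n-1}$ satisfies
$$\delta_n(1+\sigma_ny_n)=\sigma_na_n,\qquad a_n=r_{n-1}(x_n-y_n).$$
Here $a_n$ is predictable and $|a_n|\le2|\delta_n|$.

Let $D=\sum_{\rm small}|\delta_n|^2$. We sum the identity
$$|r_n|^2-|r_{n-1}|^2=|\delta_n|^2+2\operatorname{Re}(\bar r_{n-1}\delta_n)$$
and substitute $\delta_n=\sigma_na_n-\sigma_ny_n\delta_n$ in the last term. Using (B) and Eq. (14), we find
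$$D\le K^2(2+4\Lambda')+2\log N\,(1+4K^2D)^{1/2}+2K(D\Lambda')^{1/2}.$$
Hence $D\lesssim K^2\log^2N\,(1+\Lambda')$. At small steps $|x_n|\le|y_n|+2K|\delta_n|$, so Eq. (15) follows after a union bound over $e$.

*Step 3: moments.* For an edge $e=(i,j,h,\sigma)$, Eq. (10) gives $x_e=h\beta_{ij}/(1-h^2\kappa_{ij})$. The right side is computed from the polynomial $P_{n(h)}$ of the configuration $\omega\setminus e$. If $h\le2$, then (B) gives
$$|x_e|^2\le4K^2h^2\,|G^{n(h)}_{ij}(\omega\setminus e)|^2.$$

Write $\Lambda^k=\sum_e\min(|x_e|^2,1)\Lambda^{k-1}$, and insert this bound together with Eq. (15). We may restrict to the terms for which $\omega\setminus e$ satisfies (A). The exceptional events contribute $o(1)$, since $\Lambda\le n_*$. Step 1 and the Mecke formula (9) then give
$$\mathbb E\Lambda^k\le o(1)+\big(\log^3N+4K^3K'^{\,k-1}\big)\,\mathbb E(1+\Lambda)^{k-1}.$$
Induction on $k$ concludes the proof. ∎

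### B. The density of zeros at macroscopic scale

The mean eigenvalue distribution of $H$ converges to a law with Stieltjes transform $m_\mu$ [4]. The following description is known ([6,8]; see also [10], Eqs. (2.4)–(2.5)). There is an analytic function $y(z)$, with $|\arg y|\le\pi\mu/4$, such that
$$y=I_{\mu/2}(z,y),\qquad m_\mu=iI_1(z,y),\qquad I_b(z,y)=\frac1{\Gamma(b)}\int_0^\infty t^{b-1}e^{itz-\Gamma(1-\mu/2)t^{\mu/2}y}\,dt.$$

We need the following complement to the regularity results of [5].

**Lemma 4.** *The function $m_\mu$ extends continuously to the real axis, and $\operatorname{Im}m_\mu>0$ there.*

*Proof.* The equation for $y$ gives $|y|\lesssim1/\operatorname{Re}y$, so $y$ is bounded. For $t>0$, the factor $e^{-\Gamma(1-\mu/2)t^{\mu/2}y}$ is the characteristic function of a real strictly $\mu/2$-stable variable $Z$. Therefore
$$y=\mathbb E\big(i/(z+Z)\big)^{\mu/2},\qquad m_\mu=-\mathbb E(z+Z)^{-1}.$$
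In particular $\operatorname{Re}y\ge c$ when $z$ is bounded.

The limit points of $y(z)$ as $z\to E$ form a connected set. They are zeros of $y-I_{\mu/2}(E,y)$, which is analytic on $\operatorname{Re}y>0$ and not identically zero. So $y$ has a limit at $E$, and continuity follows.

Finally, $\operatorname{Im}m_\mu(E)$ is $\pi$ times the density of $Z$ at $-E$. This is positive unless $Z$ is one-sided. If $Z\ge0$, then $\arg y=-\pi\mu/4$. But $E+Z>0$ has positive probability, so the formula for $y$ gives $\arg y>-\pi\mu/4$, a contradiction. The case $Z\le0$ is symmetric. ∎

When $z$ does not depend on $N$, conditions (A) and (B) hold deterministically, by Lemma 2 and Eq. (11). Proposition 3 then shows that $N^{-1}\operatorname{Im}\log(P_n/P_{n_*})$ is small at any fixed point. These functions are harmonic and bounded by $\pi$, so they are small on compact sets together with their derivatives.

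Moreover $m^{n_*}(z)$ concentrates around its mean. This is Azuma's inequality, since changing one row changes it by $O(1/(N\operatorname{Im}z))$. Thus, for every $\delta>0$ and every compact subset of the open upper half-plane, w.o.p.
$$|m^n-m_\mu|\le\delta\quad\text{on this set, for all }n. \tag{16}$$

## VI. Flow from the large to the small matrix elements

### A. Characteristics

We parametrize a size $h$ by the variance carried by the smaller edges,
$$t(h)=\mu\int_{h_{\min}}^hx^{1-\mu}dx.$$
The inverse function satisfies
$$h(t)\lesssim(t+N^{-8})^{1+\gamma},\qquad\gamma=\frac{\mu-1}{2-\mu}>0.$$
This is where $\mu>1$ matters: a small edge is much weaker than the broadening $t$ caused by all the smaller ones.

Fix $n$. Let $p_t$ be obtained from $P_n$ by keeping only the edges of size at least $h(t)$, and let $G_t$, $g_{i,t}$, $m_t$ be the associated quantities. Time runs from a small constant $t=T$ down to $t=0$, where $p_0=P_n$.

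An edge of size $h=h(t)$ arrives at each ordered pair at rate $1/(2Nh^2)$. It is signed if it is among the first $n$ edges, and averaged otherwise. A *characteristic* is a solution of
$$\frac{dz_t}{dt}=m_t(z_t),\qquad\eta_t=\operatorname{Im}z_t.$$

Let $\mathcal D=\{|\operatorname{Re}z|\le R,\ 0\le\operatorname{Im}z\le1\}$. By Lemma 4 we can choose $0<c_0<1/4$ such that $\operatorname{Im}m_\mu\ge4c_0$ and $|m_\mu|\le1/(2c_0)$ on $\mathcal D$. Set
$$\eta_*=\frac{\log^6N}N,\qquad t_*=(\log N)^{-3/\gamma}.$$
We call a characteristic *regular* at time $t$ if
$$\eta_t\ge c_0(t+\eta_*),\qquad|m_t(z_t)|\le1/c_0.$$

The small parameter is $\epsilon_t=h(t)/\eta_t+(N\eta_t)^{-1/2}$. At regular times,
$$\epsilon_t\lesssim(t+\eta_*)^\gamma+\big(N(t+\eta_*)\big)^{-1/2}.$$
Restricting to regular times in $[0,b]$, we obtain
$$\sup\epsilon_t+\int\frac{\epsilon_t}{\eta_t}\,dt\lesssim b^\gamma+\log^{-3}N. \tag{17}$$
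The constants in this section do not depend on $T$. We take $T\le c_0$ so small that $h(t)\le\eta_t/4$ at regular times, even if $c_0$ is halved.

### B. Effect of one edge

**Lemma 5.** *Let $u=v^TG_t(z_t)v$, with $v$ a fixed real vector. At a regular time, the jumps of $u$, its drift, and the rate of its predictable quadratic variation are bounded respectively by*
$$C\epsilon_t\operatorname{Im}u,\qquad C\epsilon_t\operatorname{Im}u/\eta_t,\qquad C\epsilon_t^2(\operatorname{Im}u)^2/\eta_t.$$
*Suppose in addition that the arriving edges are averaged, and let $U=V^TG_t(z_t)V$ with $V$ a fixed real matrix and $\operatorname{Im}U\preceq2$. Then the same bounds hold for $U$ in operator norm, with $\operatorname{Im}u$ replaced by $1$.*

*Proof.* We drop the index $t$. Lemma 2 gives $\sum_j|g_j|^2\lesssim N/\eta$.

*Averaged edges.* Applying $1-h^2\partial_i\partial_j$ to both $p$ and $up$ gives the jump
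$$\delta_{ij}=h^2\,\frac{g_ju_i+g_iu_j-u_{ij}}{1-h^2\kappa_{ij}}.$$
By Eq. (13), $|\delta_{ij}|\lesssim\epsilon^2\operatorname{Im}u$.

The mean rate of change due to jumps is $\sum_{i,j}\delta_{ij}/(2Nh^2)$. If the denominators $1-h^2\kappa_{ij}$ are replaced by $1$, this equals
$$m\,\partial_zu-\frac{\partial_z^2u}{2N}.$$
The first term cancels the motion of $z_t$. The second is $O(\operatorname{Im}u/(N\eta^2))$.

Since $|\kappa_{ij}|\le|g_j|/\eta$, the error made in replacing the denominators is at most a constant times
$$\frac{h^2}{N\eta}\sum_{i,j}\big(|g_j|^2|u_i|+|g_j||u_{ij}|\big)\lesssim\frac{h^2}{\eta^2}\Big(1+\frac1{\sqrt{N\eta}}\Big)\frac{\operatorname{Im}u}\eta .$$
Here we used Eq. (13) and Cauchy–Schwarz in $j$. The quadratic variation has rate at most a constant times
$$\frac{h^2}N\sum_{i,j}\big(|g_j|^2|u_i|^2+|u_{ij}|^2\big)\lesssim\frac{h^2}{\eta^2}\,\frac{(\operatorname{Im}u)^2}\eta .$$

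For $U$, the jump and drift bounds follow by testing against real unit vectors. By Eq. (12), $U(z+\Xi)-U(z)$ is bounded in norm on the torus $|\Xi_{ii}|=\eta/2$. Parseval's identity on this torus gives
$$\sum_iU_iU_i^*\preceq C\eta^{-2},\qquad\sum_{i,j}U_{ij}U_{ij}^*\preceq C\eta^{-4}.$$
The computation of the quadratic variation therefore applies to $\delta U\,\delta U^*$ as well.

*Signed edges.* All earlier edges are then signed, so $G$ is a resolvent. The Ward identity gives
$$\sum_i|(Gv)_i|^2=\operatorname{Im}u/\eta,\qquad\sum_{i,j}|\beta_{ij}|^2\lesssim N/\eta.$$
By Eq. (10), the jump is
$$\delta_{ij}-\frac{\sigma h\,w_{ij}}{1-h^2\kappa_{ij}+\sigma h\beta_{ij}},\qquad w_{ij}=v^TGB_{ij}Gv+\beta_{ij}\delta_{ij}.$$
We have $|w_{ij}|\lesssim\operatorname{Im}u/\eta$ and
$$\frac1N\sum_{i,j}|w_{ij}|^2\lesssim\Big(\frac1{N\eta^2}+\frac{\epsilon^4}\eta\Big)(\operatorname{Im}u)^2\lesssim\frac{\epsilon^2(\operatorname{Im}u)^2}\eta .$$
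These two bounds control the additional jump and quadratic variation. The mean over $\sigma$ of the additional term is $O(h^2|\beta_{ij}w_{ij}|)$. By Cauchy–Schwarz, it adds $O(\epsilon\operatorname{Im}u/\eta)$ to the drift. ∎

### C. Transport of the Green function

Let $\tau=\min(t_*,t(h_n))$, with $\tau=t_*$ if $n=0$. This is a stopping time, and only averaged edges arrive after it.

**Lemma 6.** *With overwhelming probability, the following holds for every $n$ and every characteristic that ends in $\mathcal D$ and is regular on $[0,T]$:*

*(a) $|m_t(z_t)-m_T(z_T)|\lesssim T^\gamma$ for all $t$;*

*(b) $|g_{i,0}(z_0)-g_{i,t_*}(z_{t_*})|\le\frac12\operatorname{Im}g_{i,t_*}(z_{t_*})$ for all $i$;*

*(c) $\|G_0(z_0)\|_{HS}\le2\|G_\tau(z_\tau)\|_{HS}$.*

*Proof.* We use Freedman's inequality in matrix form [22]. Consider a martingale of real symmetric $N\times N$ matrices, started at $0$, with jumps bounded by $J$ and predictable quadratic variation bounded by $v$. The probability that its norm ever exceeds $\lambda$ is at most $2N\exp(-c\lambda^2/(v+J\lambda))$. We apply this to real and imaginary parts.

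First fix $n$ and a deterministic starting point $z_T$, so that the characteristic is adapted. Stop it when it ceases to be regular with $c_0$ replaced by $c_0/2$.

For (b), divide $g_i$ by its imaginary part at time $t_*$, and stop the process if it moves by $1/2$. By Lemma 5 and Eq. (17), its jumps and total drift are $O(\log^{-3}N)$, and its quadratic variation is $O(\log^{-6}N)$. So w.o.p. it moves by $O(1/\log N)$ throughout $[0,t_*]$.

For (c), let $S=\operatorname{Im}G_\tau(z_\tau)$, and apply the same argument to $S^{-1/2}G_t(z_t)S^{-1/2}$ after time $\tau$. This gives
$$G_0(z_0)-G_\tau(z_\tau)=S^{1/2}WS^{1/2},\qquad\|W\|\lesssim1/\log N.$$
The Hilbert–Schmidt norm of this difference is at most $\|W\|\|S\|_{HS}$.

For (a), the variation on $[0,t_*]$ is $O(1/\log N)$, by averaging over $i$ the estimate just proved for $g_i$. On $[t_*,T]$, the total drift is $O(T^\gamma)$ by Lemma 5 and Eq. (17). By Eq. (11), a jump of $m$ equals $-N^{-1}\partial_z\log(g_i^{\rm old}/g_i^{\rm new})$, which is $O(1/(Nt_*))$. The total intensity of these jumps is at most $N(\log N)^C$. The martingale part is therefore $O(N^{-1/3})$ w.o.p.

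We now take a union bound over $i$, over $n\le N^C$, and over a grid of starting points with $|z_T|\le R+3$ and polynomially small mesh. Within distance $\eta_t/2$ of a regular characteristic, $|\partial_zm_t|\lesssim1/(t+\eta_*)$. By Gronwall's lemma, an initial separation grows by at most a power of $N$.

If the mesh is fine enough, every regular characteristic thus stays within $N^{-10}$ of a grid characteristic, which is never stopped. Equation (12) transfers the estimates from one to the other. ∎

### D. Regularity of all the characteristics

**Lemma 7.** *If $T$ is small enough, the following holds w.o.p. For every $n$ and every $z\in\mathcal D$ with $\operatorname{Im}z\ge\eta_*$, the characteristic ending at $z_0=z$ is regular on $[0,T]$, and*
$$2c_0\le\operatorname{Im}m^n(z)\le1/c_0. \tag{18}$$

*Proof.* Write $z=E+iy$. The characteristic exists, because $\eta_t$ increases with $t$, and it depends continuously on $y$. At $y=1$ it is regular. We decrease $y$ and show that regularity implies the same inequalities with a margin.

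Suppose first that $y\ge T$. Then $\eta_t\ge T$. Lemma 6(a) and Eq. (16) give
$$m_t(z_t)=m_\mu(z)+O(T^\gamma).$$
This provides the margin, and it proves the lemma for $y\ge T$.

Next let $y$ range over $[T,2T]$. We have
$$z_T=z+T\big(m_\mu(E)+o(1)\big),\qquad m_T(z_T)=m_\mu(E)+o(1),$$
where $o(1)$ tends to zero with $T$, uniformly in $E$ and $n$. The function $w\mapsto m_T(E+Tw)$ maps the upper half-plane into itself. It is within $o(1)$ of the constant $m_\mu(E)$ near every point of the segment $m_\mu(E)+i[1,2]$.

By Montel's theorem and the identity theorem, it is close to that constant on any fixed compact set. So for small $T$,
$$|m_T(\zeta)-m_\mu(E)|\le c_0\qquad\text{if }\operatorname{Im}\zeta\ge c_0T\text{ and }|\zeta-E|\le2T/c_0.$$

Finally suppose that $\eta_*\le y<T$. A regular characteristic starts in this last set, so Lemma 6(a) gives $|m_t(z_t)-m_\mu(E)|\le2c_0$. It follows that
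$$\operatorname{Im}m_t(z_t)\ge2c_0,\qquad\eta_t\ge y+2c_0t,\qquad|m_t(z_t)|\le\frac1{2c_0}+2c_0.$$
These bounds give both the margin and Eq. (18). ∎

## VII. Rigidity around the zeros of the matching polynomial

### A. Verification of the criterion

Let $z=E+i\eta_*$ with $|E|\le R$. All bounds below are uniform in $E$.

*Condition (A).* Take $n=n(h)$. If $\tau<t_*$, then $\tau\ge t(h)$ and $p_\tau$ contains only signed edges. The Ward identity gives $\|G_\tau(z_\tau)\|_{HS}^2\lesssim N/(t(h)+\eta_*)$. If $\tau=t_*$, Lemma 2 gives the bound $CN/t_*^2$. By Lemma 6(c), the integral in (A) is at most
$$C\int_0^{t(2)}\Big(\frac1{t+\eta_*}+\frac1{t_*^2}\Big)dt\le(\log N)^{C'}.$$

*Condition (B).* The point $z_{t_*}$ is at bounded hyperbolic distance from $z+it_*$. By Lemma 6(b) and the Schwarz–Pick lemma, $|g_i^n(z)|$ is within a constant factor of $|g_{i,t_*}(z+it_*)|$. By Eq. (9), w.o.p. the same is true in every configuration $\omega\setminus e$.

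By Eq. (11), deleting $e=(i,j,h,\sigma)$ multiplies $P_n(z)$ by the ratio of the two values of $g_i$. Its modulus is thus comparable to that of the corresponding factor for $p_{t_*}(z+it_*)$. That factor is $1$ if $h<h(t_*)$. Otherwise its modulus lies between $(1+2/t_*)^{-2}$ and $(1+2/t_*)^2$, for $h\le2$. This proves (B).

### B. Proof of Theorem 3

We apply Proposition 3 on a grid of energies of mesh $1/N$ in $[-R,R]$. With overwhelming probability, at every grid point,
$$\Big|\sum_k\arg(z-E_k)-\sum_k\arg(z-\xi_k)\Big|\le N^\varepsilon .$$

By the upper bound in Eq. (18), each of the two families has $O(Ny)$ points in $[E-y,E+y]$, for every $y\ge\eta_*$. Also
$$\big|\arg(z-x)-\pi\mathbf 1\{x>E\}\big|\lesssim\frac{\eta_*}{\eta_*+|x-E|}.$$
Replacing the arguments by indicators therefore costs $O(N\eta_*\log N)$, and moving between grid points costs $O(N\eta_*)$. Hence
$$\sup_{|E|\le R}\big|\#\{k:E_k>E\}-\#\{k:\xi_k>E\}\big|\le N^\varepsilon . \tag{19}$$

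The zeros $\xi_k$ farther than $L\eta_*$ from $E$ contribute $O(1/L)$ to $\operatorname{Im}m^0(E+i\eta_*)$. For a large constant $L$, the lower bound in Eq. (18) thus forces a zero within $L\eta_*$ of every $E\in[-R,R]$.

Together with Eq. (19), this gives $|E_k-\xi_k|\lesssim N^\varepsilon\eta_*$ whenever $E_k$ or $\xi_k$ lies in $[-R+1,R-1]$. Since $R$ and $\varepsilon$ are arbitrary, Theorem 3 follows, and with it Theorem 2. ∎

### C. Optimality of the exponent

For large $R$, the bound of Theorem 2 cannot be replaced by $o(1/N)$. Suppose it could, and let $\phi(x)=\max(-R,\min(x,R))$. Pairing $k$ with $N+1-k$ would give $\operatorname{tr}\phi(H)\to0$ in probability. Pairs lying entirely outside $[-R,R]$ cancel exactly, because the median eigenvalue lies inside.

With probability bounded below, there is exactly one loop of size in $[1,2]$, say at site $i$. Reversing its sign preserves the law. It moves $H_{ii}$ across an interval of length at least $2$, and $\partial\operatorname{tr}\phi(H)/\partial H_{ii}$ is the weight of $[-R,R]$ in the spectral measure at $i$.

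The second moment of this measure is $\mathcal H_{ii}=\sum_jH_{ij}^2$, which is tight. For large $R$, the weight therefore exceeds $1/2$ along the whole interval with probability bounded below. On this event $\operatorname{tr}\phi(H)$ changes by at least $1$, a contradiction.

## VIII. Conclusion

We have compared the two halves of the spectrum that are superposed in $\mathcal H=H^2$, for a Lévy matrix with symmetric stable entries.

For $0<\mu<1$, in a bounded window of large energies, almost all levels of $\mathcal H$ form doublets of width $O(N^{-\nu})$. The exponent $\nu$ can be taken arbitrarily close to $1/\mu$, that of a typical matrix element, by raising the energy. A perturbative treatment of $\mathcal H$ in this region must therefore allow for quasi-degenerate pairs.

For $1<\mu<2$, the eigenvalues in a bounded window lie within $N^{-1+\varepsilon}$ of the zeros of a matching polynomial. All their larger fluctuations come from the moduli of the entries and are the same at $E$ and $-E$.

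The proofs do not cover the Cauchy case $\mu=1$, the smaller energies for $\mu<1$, or entries that are not exactly stable. We have also not proved a lower bound on the width of the doublets. It would be interesting to know whether this width reaches the level spacing exactly at the mobility edge.
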